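# A Short Proof of Back Propagation Through Adjoints for Recurrent Neural Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—The adjoint gradient theorem of Srinivasan, Prasad and Rao is proved in full for recurrent models built from differentiable blocks. The weights are treated as input wires, and an identity for one block is added over all blocks, so that the internal wires cancel. Both the product rule for a single weight and the matrix formulas are then read off the same signal. The identity is classical, and the saving lies in obtaining the whole theorem from it. For the matrix formulas alone, the usual chain rule argument is as short. A first order model with multiplicative inputs shows that the same paper's separate convergence theorem fails under its listed hypotheses.**

## I. Introduction

RECURRENT neural models are usually fitted to dynamic systems by gradient methods. Because of feedback, the present error depends on weights that were in force at earlier times. The main theorem of Srinivasan, Prasad and Rao [1, Theorem 1], which gives their paper its title, makes two assertions about this dependence. First, the derivative of the present cost with respect to a past weight is the product of two signals, one in the model and one in its adjoint network. Second, the gradient is given by a backward recursion in transposed Jacobians.

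In [1], the recursion is reached through three propositions and a lemma on an input-output model, which are then adapted to the state model. The passage through the individual neurons is left to static back propagation. Here both assertions come from one cancellation. The only calculus used is that compositions of differentiable maps are differentiable, and that a single block $b=h(a)$ satisfies $db=Dh\,da$.

Section II fixes the model and its adjoint. Section III compares the known derivations and states the limits of the simplification. Section IV contains the proof. Section V shows, by a model with multiplicative inputs, that the other theorem of [1] cannot be proved from its listed hypotheses.

## II. The Recurrent Model and Its Adjoint

### A. Block Diagrams

A *diagram* is a finite, loop-free collection of blocks joined by wires. Each block computes a differentiable map $b=h(a)$ from the signals on its incoming wires to those on its outgoing wires. An *input* wire enters one block, an *output* wire leaves one block, and every other wire leaves one block and enters another. Branch points therefore count as blocks.

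A weight is drawn as a multiplier $b=ws$, with $w$ supplied on an input wire of its own. Every multilayer perceptron with differentiable activations is a diagram, a bias being a weight with $s=1$. Any differentiable map is also a diagram, consisting of one block.

### B. The Adjoint Network

The adjoint carries a backward signal $\bar z$ on each wire $z$. These signals are prescribed on the outputs, and each block passes them back by

$$\bar a=(Dh)^T\,\bar b, \tag{1}$$

where the Jacobian $Dh$ is evaluated on the forward run. For the blocks of a neural network, (1) reads as follows.

| Block | Forward | Adjoint |
|---|---|---|
| Summing junction | $b=\sum_i a_i$ | $\bar a_i=\bar b$ |
| Branch point | $b_i=a$ | $\bar a=\sum_i\bar b_i$ |
| Activation | $b=\sigma(a)$ | $\bar a=\sigma'(a)\,\bar b$ |
| Weight | $b=ws$ | $\bar s=w\bar b,\quad \bar w=s\bar b$ |

This is the construction in [1]: reverse the flow, exchange junctions with branch points, and linearize. The one extra signal, $\bar w$, leaves on an input wire and affects nothing else.

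### C. The Recurrent State Model

Starting from a given $x(-1)$, the model is

$$x(t)=f\big(x(t-1),u(t-1),W_f(t)\big),\qquad y(t)=g\big(x(t),u(t),W_g(t)\big), \tag{2}$$

where $f$ and $g$ are diagrams. We write $f(t)$ and $g(t)$ for the copies that produce $x(t)$ and $y(t)$, and $D_x$ and $D_W$ for their Jacobians in the state and weight arguments. As in [1], weights with different time tags are independent variables, and the plant output $y_p$ is data.

Fix an observation time $k$. The *unfolded diagram* is the cascade $f(0),\dots,f(k),g(k)$, with output $y(k)$. The adjoint run of [1] starts from zero initial conditions and receives the error at time $k$ only. It is the adjoint of this cascade, because the omitted copies $g(t)$, $t<k$, receive and return zero. The run passes through $f(k-\phi)$ after $\phi$ retrograde time units.

## III. Earlier Derivations of the Gradient

The usual derivation is a backward induction [2], [3]. One defines the derivative of the cost with respect to an intermediate signal, with all later signals recomputed. One then shows that these derivatives obey the adjoint equations, across time steps and across layers.

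A second approach treats all the network equations together. It uses Lagrange multipliers [4], or it assembles a triangular linear system and identifies back substitution with the backward pass [5], [6].

The closest work uses reciprocity. Cancellation over the connections of a network is the idea of Tellegen's theorem [7], which Director and Rohrer applied to sensitivities [8]. Beaufays and Wan applied flow graph reciprocity to recurrent networks [9] and gave block diagram rules for gradients [10]. Campolucci, Uncini and Piazza treated past weights in general dynamic flow graphs [11]. Identity (6) below is the standard duality between tangent and adjoint signals [12], [13], and treating weights as inputs is routine in automatic differentiation [13]. A finite difference form of the same conservation law appears in [14].

The proof below is the reciprocity argument reduced to a single block identity. Unfolding removes the delays, and the weight wires remove the source terms, so no type of block needs separate treatment. The proof uses no derivative of the cost with respect to an intermediate signal, no product of Jacobians, and no global matrix or inverse.

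This is a simplification of the derivation, and no new principle is claimed. For the matrix formulas alone, transposing the chain rule for the cascade is equally short. Thus we do not establish a strict improvement on every known proof.

## IV. Back Propagation by Cancellation

*Theorem 1 ([1, Theorem 1]): Consider the model (2), with $f$ and $g$ built from differentiable blocks. Put $e(k)=y(k)-y_p(k)$ and $J(k)=\frac12e(k)^Te(k)$, and run the adjoint with $\bar y(k)=e(k)$. Let $0\le\phi\le k$.*

*1) For each weight $w$ of $f(k-\phi)$, the derivative $\partial J(k)/\partial w$ is the product of the signal $s$ entering that weight in the forward run and the signal $\bar b$ entering it in the adjoint run.*

*2) If*

$$\lambda(0)=D_xg(k)^Te(k),\qquad \lambda(i)=D_xf(k-i+1)^T\lambda(i-1),\quad i=1,\dots,\phi, \tag{3}$$

*then*

$$\nabla_{W_f(k-\phi)}J(k)=D_Wf(k-\phi)^T\lambda(\phi), \tag{4}$$

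$$\nabla_{W_g(k)}J(k)=D_Wg(k)^Te(k). \tag{5}$$

□

*Discussion on Theorem 1:* Both parts describe the adjoint signal on a weight wire. That wire is an input of three nested diagrams: the multiplier, one copy of $f$ or $g$, and the unfolded model. Reading its signal in these three diagrams gives, in turn, the product, the matrix formula and the derivative of the cost.

*Remark 1:* The weights may vary with time, and no stability or observability is assumed. Part 2 holds for arbitrary differentiable $f$ and $g$, each taken as one block.

*Lemma 1: In any diagram with input vector $v$ and output vector $y$, the adjoint signals satisfy $\bar v=(D_vy)^T\bar y$.* □

*Proof:* Regard every forward signal as a function of $v$. By (1), each block satisfies

$$\bar b^{\,T}db=\bar b^{\,T}Dh\,da=\bar a^Tda.$$

Add these equations over all blocks. An internal wire $z$ contributes $\bar z^Tdz$ once on the left, for the block it leaves, and once on the right, for the block it enters. These terms cancel, leaving

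$$\bar y^Tdy=\bar v^Tdv. \tag{6}$$

Since $dy=(D_vy)\,dv$ and $dv$ is arbitrary, the lemma follows. □

*Proof of Theorem 1:* Lemma 1 for the unfolded diagram gives, on every weight wire,

$$\bar w=\Big(\frac{\partial y(k)}{\partial w}\Big)^Te(k)=\frac{\partial J(k)}{\partial w}. \tag{7}$$

At the multiplier, $\bar w=s\bar b$. This is part 1.

Lemma 1 for $g(k)$ alone, and for $f(t)$ alone, gives

$$\begin{aligned}
\bar x(k)&=D_xg(k)^Te(k), &\qquad \bar W_g(k)&=D_Wg(k)^Te(k),\\
\bar x(t-1)&=D_xf(t)^T\bar x(t), & \bar W_f(t)&=D_Wf(t)^T\bar x(t).
\end{aligned}$$

The left column is the recursion (3), so $\bar x(k-i)=\lambda(i)$. By (7), the right column is then (5) and (4). □

*Other Interconnections:* The argument for (7) does not use the cascade structure. It applies to any finite interconnection of differentiable blocks with a delay in every loop, since such a system unfolds into a diagram. In the NARMA output error model, $y(k-\phi)$ reaches the later copies of $f$ through a branch point. Hence, for $\phi\ge1$,

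$$\bar y(k-\phi)=\sum_{i=0}^{\phi-1}\big(D_{y(k-\phi)}f(k-i)\big)^T\,\bar y(k-i),$$

and the gradient in $W_f(k-\phi)$ is $D_Wf(k-\phi)^T\bar y(k-\phi)$. This recovers [1, Lemma 1].

## V. Parameter Update with Filtering

The second theorem of [1] concerns a scheme that corrects the state as well as the weights. It assumes observability, bounded second partials of the cost, informative data and a valid linearization. It asserts that some step sizes $\mu,\eta>0$ give convergence to the global minimum or to a neighborhood of a local minimum. We show that these hypotheses are insufficient. Nothing in Section IV depends on this section.

Take a scalar state, $y=x$, and prediction length $N=2$. At model time $t$, the scheme computes $x(t)=f(x'(t-1),u(t-1),W(t))$ from the corrected state $x'(t-1)$. It predicts $\hat x(t+j)$ from $\hat x(t)=x(t)$ with the weights $W(t)$. The adjoint [1, (42)] returns

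$$\ell(t)=\sum_{j=0}^{H}\frac{\partial\hat x(t+j)}{\partial x(t)}\big(\hat x(t+j)-y_p(t+j)\big).$$

Here $H=1$ or $H=2$, depending on how the adjoint is initialized, and we cover both. This one value is used in both updates [1, (43), (53), (60)]:

$$W(t+1)=W(t)-\mu D_Wf(t)^T\ell(t),\qquad x'(t)=x(t)-K(t)\ell(t),\qquad K=\eta\xi'.$$

The nonzero scalar $\Gamma$ in [1, (58)] cancels, and [1, (57)–(59)] become

$$\xi(t)=2(2+\kappa)\rho\,\xi'(t-1),\qquad \frac1{\xi'(t)}=\frac1{\xi(t)}+\eta Q(t). \tag{8}$$

Here $\kappa\ge0$, and $\rho=\max\{(D_xf)^2,\frac12\}$ is the square of the modified slope of [1, (57)], extended to zero slope by continuity. The observability term $Q=\Theta_2^T\Theta_2$ is one plus the square of a slope, which may be either the original or the modified one.

*Proposition 1: Let*

$$f(x,u,W)=u_1x+u_2w_1+u_3w_2,\qquad y=x,$$

*let the plant have $W=0$, and let the input cycle through $(0,1,0)$, $(5,-6,0)$, $(0,0,50)$. The hypotheses listed above hold. Yet for all $\mu,\eta>0$, every initial $\xi'>0$ and all initial weights with $w_1w_2\ne0$, the scheme above produces unbounded weights.* □

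*Proof:* The state is observed directly. The map $f$ is linear in $(x,W)$, so linearization is exact. The costs are quadratic with periodic coefficients, so their second partials are bounded. With fixed weights the output errors cycle through $w_1,-w_1,50w_2$. Thus any three consecutive samples determine $W$, and their cost $w_1^2+1250w_2^2$ has no local minimum other than $W=0$.

The weight $w_2$ changes only at the third step of each cycle. There $\ell=50w_2$, so $w_2$ is multiplied by $1-2500\mu$. It is unbounded if $\mu>1/1250$.

Now let $\mu\le1/1250$. Suppose a cycle starts with $w_1=w$, and let $K$ be the gain at its first step. At that step $x=w$ and the next predicted state is $-w$, so $\ell=w-5w=-4w$. The updates give

$$w_1=(1+4\mu)w,\qquad x'=(1+4K)w.$$

At the second step,

$$\ell=x=5(1+4K)w-6(1+4\mu)w=(20K-1-24\mu)w,$$

and $6\mu\ell$ is added to $w_1$. The cycle therefore multiplies $w_1$ by

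$$1+\mu(120K-2-144\mu). \tag{9}$$

This factor is positive for every $K>0$, so $w_1$ never vanishes.

By (8), $\xi(t)\ge2\xi'(t-1)$. Since $Q\le26$,

$$\frac1{K(t)}\le\frac1{2K(t-1)}+26.$$

Hence $\limsup 1/K(t)\le52$, and eventually $K>1/53$. From then on, (9) exceeds $1+\mu/10$, because $\frac{120}{53}-2-\frac{144}{1250}>\frac1{10}$. Thus $w_1$ is unbounded. □

*Remark 2:* Truncating the adjoint is known to cause divergence [15]. Here truncation loses nothing, because the state is reset twice per cycle. The divergence at small $\mu$ comes from the state correction, since with $K=0$ both weights converge for small $\mu$. The argument in [1] takes the decrease of the weight error from its Proposition 11, which assumes that the model and plant states agree at every sample.

*Remark 3:* The example multiplies the state by an input. The listed hypotheses allow this, but the model is not a sigmoid perceptron. We make no claim about a version of the convergence theorem restricted to such perceptrons.

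## VI. Conclusion

For recurrent models built from differentiable blocks, the adjoint gradient theorem follows by adding one identity over the blocks. The product rule and the matrix formulas are readings of the same adjoint signal, and the argument extends to interconnections with a delay in every loop. Convergence of the update with filtering is a separate matter and needs more than the hypotheses listed in [1].

## References

[1] B. Srinivasan, U. R. Prasad and N. J. Rao, "Back propagation through adjoints for the identification of nonlinear dynamic systems using recurrent neural models," *IEEE Trans. Neural Networks*, vol. 5, no. 2, pp. 213–228, 1994.

[2] D. E. Rumelhart, G. E. Hinton and R. J. Williams, "Learning internal representations by error propagation," in *Parallel Distributed Processing*, vol. 1. Cambridge, MA: MIT Press, 1986, pp. 318–362.

[3] P. J. Werbos, "Backpropagation through time: What it does and how to do it," *Proc. IEEE*, vol. 78, pp. 1550–1560, 1990.

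[4] Y. LeCun, "A theoretical framework for back-propagation," in *Proc. 1988 Connectionist Models Summer School*, pp. 21–28.

[5] A. Edelman, E. Akyürek and Y. Wang, "Backpropagation through back substitution with a backslash," arXiv:2303.15449, 2023.

[6] A. Boughammoura, "Backpropagation as a nilpotent linear system," arXiv:2607.11289, 2026.

[7] B. D. H. Tellegen, "A general network theorem, with applications," *Philips Research Reports*, vol. 7, pp. 259–269, 1952.

[8] S. W. Director and R. A. Rohrer, "The generalized adjoint network and network sensitivities," *IEEE Trans. Circuit Theory*, vol. CT-16, pp. 318–323, 1969.

[9] F. Beaufays and E. A. Wan, "Relating real-time backpropagation and backpropagation-through-time: An application of flow graph interreciprocity," *Neural Computation*, vol. 6, no. 2, pp. 296–306, 1994.

[10] E. A. Wan and F. Beaufays, "Diagrammatic derivation of gradient algorithms for neural networks," *Neural Computation*, vol. 8, no. 1, pp. 182–201, 1996.

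[11] P. Campolucci, A. Uncini and F. Piazza, "A signal-flow-graph approach to on-line gradient calculation," *Neural Computation*, vol. 12, 2000.

[12] M. B. Giles and N. A. Pierce, "An introduction to the adjoint approach to design," Oxford University Computing Laboratory, Report 00/04, 2000.

[13] A. Griewank and A. Walther, *Evaluating Derivatives*, 2nd ed. Philadelphia, PA: SIAM, 2008.

[14] C. Liang *et al.*, "DeltaTrace: Efficient signed attribution for reasoning language models," arXiv:2610.25877, 2026.

[15] C. Tallec and Y. Ollivier, "Unbiasing truncated backpropagation through time," arXiv:1705.08209, 2017.
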